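# DATA SHARPENING FOR BLACK-BOX ESTIMATORS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

We give one data-sharpening scheme that works for every regression estimator satisfying a weak accuracy condition. The errors are independent, with laws in an arbitrary class. The condition is that, on any design, the estimator recovers a smooth function of norm $M$ to within a small fixed fraction of $M$ from order $M^{-1/\gamma}$ observations. The scheme moves design points, subtracts polynomials from responses, and submits each response to the estimator at most once. On a Hölder ball of known order $s$ and known radius, it attains the rate $n^{-\beta}$, where $1/\beta=1/\gamma+p/s$. This holds in $L^q$ for all $q<1/\beta$, for every design distribution on the $p$-dimensional cube, without logarithmic factors. Conversely, if the errors have densities, any exponent $\beta<s/p$ that is attainable uniformly over designs is attainable in this way. We also study deterministic procedures that rely only on a worst-case first-order error bound for the estimator. For these we find the exact exponent achievable in $k$ passes, and show that when $p\ge2$ the rate saturates unless design points are moved.

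*AMS subject classifications.* Primary 62G08; secondary 62C20, 14P10.

*Key words and phrases.* Bias reduction, boosting, design sparsity, distribution-free rates, minimax risk, semialgebraic sets, Yomdin–Gromov parametrization.

## 1. Introduction

Choi, Hall and Rousson (2000) proposed improving a simple regression estimator by altering its input. Their aim was to obtain high-order accuracy while keeping the robustness of a low-order method. Their preferred construction shifts both the explanatory and the response variables, and for a smooth positive design density it lowers the interior bias of the local-linear estimator from order $h^2$ to order $h^4$. They expected the idea to apply widely, but noted that each new setting would call for its own analysis or experiments.

We show that, as far as convergence rates are concerned, one analysis suffices. The estimator may be nonlinear or randomized, and we never look inside it. We require only that on each design it improve on the trivial estimate, zero, by a fixed factor, once it has enough data. Sharpening then produces the high-order rate for every design distribution on the cube, including distributions with atoms, gaps or singular parts. The result holds under whatever independent errors the original estimator tolerates. For example, an estimator obeying the usual optimal mean squared error bound at one order of smoothness, for all designs and radii, can be sharpened to have mean squared error $O(n^{-2s/(2s+p)})$ at any higher order $s$.

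When the errors have densities, our condition is also necessary for the rate. This yields a statement about regression problems themselves. If the exponent $\beta<a/p$ is attainable for all designs at smoothness $a$, then the exponent $\beta'$ given by

$$1/\beta'-p/s=1/\beta-p/a$$

is attainable for all designs at each smoothness $s>a$. Nothing further need be known about the class of error densities.

We then examine procedures that know only a first-order error bound for the estimator, and must succeed whenever that bound holds. If $n^{-\beta}$ is the high-order rate, the best median error that can be guaranteed with a fixed number $k$ of passes is of exact order $n^{-\beta(1-\rho^k)}$, for an explicit $\rho<1$. In this model the decision of Choi, Hall and Rousson to move the explanatory variables turns out to be essential. In two or more dimensions, with the usual square-root noise term, a procedure that leaves them in place cannot guarantee an error of smaller order than $n^{-1/3}$, even for linear functions and with unlimited passes.

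Earlier results on repeated bias correction concern particular linear smoothers, and use their spectra or bias expansions. See Bühlmann and Yu (2003), Di Marzio and Taylor (2008), Park, Lee and Ha (2009) and Chang and Braun (2026). Du et al. (2018) post-process one robust estimator to exploit higher smoothness. The idea of amplifying a weak guarantee comes from boosting; see Schapire (1990) and, for regression, Duffy and Helmbold (2002). Closest to our refinement step is the work of Kane, Karmalkar and Price (2017), who recover a univariate polynomial under uniform or Chebyshev sampling by repeatedly fitting to local medians of residuals. For mean regression with bounded error variance, distribution-free high-order rates are available by least squares [see Györfi et al. (2002)]. In that case our contribution is the reduction to an arbitrary weak estimator, and not the rate.

Our main tool is the parametrization lemma of Yomdin (1987) and Gromov (1987), which determines where the design points should go. We also use maximal-volume bases, as in Awerbuch and Kleinberg (2008); repeated peeling as a defence against outliers, as in Agarwal, Har-Peled and Yu (2008); and an exchangeability argument like that of Gärtner and Welzl (2001). The lower bounds use resisting oracles in the manner of Nemirovski and Yudin (1983).

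The scheme has limitations. The smoothness, the radius of the Hölder ball and the constants in the accuracy condition are taken as known. The estimator is applied many times, and its outputs are combined through polynomial fits. The constants supplied by the parametrization lemma may be large, and we make no claim about small samples.

## 2. Methodology

### 2.1. *The model and the basic estimator*

We observe $Y_i=g(X_i)+\epsilon_i$ for $1\le i\le n$, where $n\ge2$ and $X_i\in\mathscr I=[0,1]^p$. Distances are measured in the maximum norm. For $s>0$, write $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. Let $\|g\|_s$ be the largest of the supremum norms of the derivatives of $g$ of orders $0,\dots,j$ and the $\alpha$-Hölder constants of those of order $j$.

Let $\mathscr P$ be the space of polynomials of degree less than $s$, and $J$ its dimension. If $Q=x_Q+r\mathscr I$ is a subcube of $\mathscr I$, the Taylor polynomial $G_Q\in\mathscr P$ of $g$ at $x_Q$ satisfies

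$$\|(g-G_Q)(x_Q+r\,\cdot)\|_s\le K_1\|g\|_s\,r^s, \tag{2.1}$$

where $K_1=K_1(s,p)\ge1$.

Let $\mathscr F$ be any class of distributions on the line. Assume that, given the design, the errors are independent and each has its law in $\mathscr F$. We refer to this as $(\mathrm C_1)$.

The *basic estimator* receives a number $M>0$ and data $(z_i,u(z_i)+\epsilon_i)$, $1\le i\le m$, and returns fitted values $\hat u_1,\dots,\hat u_m$. Any randomization is independent from call to call. Given $\gamma,\theta>0$, condition $(\mathrm C_2)$ asks that for each $\bar M>0$ there be a constant $A>0$ such that

$$\frac1m\sum_{i=1}^m E\min\{|\hat u_i-u(z_i)|,M\}\le\theta M \tag{2.2}$$

whenever $M\le\bar M$, $m\ge AM^{-1/\gamma}$, $z_1,\dots,z_m\in\mathscr I$, $\|u\|_s\le M$, and the errors are independent with laws in $\mathscr F$. The estimator that always returns zero satisfies (2.2) with $\theta=1$. We shall need a single value of $\theta$, depending only on $s$ and $p$.

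### 2.2. *Sharpening the explanatory variables*

A residual $g-P$ can be small at every design point and still have large derivatives. This happens, for example, when the points lie in a thin strip around a curve. Condition $(\mathrm C_2)$ then gives no improvement. The following lemma removes the difficulty by moving the points.

**LEMMA 2.1.** *There is a constant $K_0=K_0(s,p)\ge1$ with the following property. Given points $x_1,\dots,x_m$ in a subcube $Q$ of side $r$, there are points $z_1,\dots,z_m\in\mathscr I$, depending only on $s$, $Q$ and the $x_i$, such that whenever*

$$P\in\mathscr P,\qquad \max_i|g(x_i)-P(x_i)|\le e,\qquad \|g\|_s\,r^s\le e,$$

*some function $u$ with $\|u\|_s\le K_0e$ satisfies $u(z_i)=g(x_i)-P(x_i)$ for all $i$.*

We call the $z_i$ the *sharpened positions*. The constant does not depend on the number of points or on their configuration.

We must also decide the order in which observations are used. Let $v(x)\in\mathbb R^J$ be the vector of monomials of degree less than $s$. Given a nonempty finite list $F$ of points, consider the sublists whose vectors $v(x)$ form a basis of the span of $\{v(x):x\in F\}$. The *frame* of $F$ is the sublist $B$ whose vectors span the parallelepiped of largest volume. Ties are broken lexicographically by position in the list.

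A frame has between 1 and $J$ members. By Cramer's rule and maximality, the coordinates of each $v(x)$, $x\in F$, in this basis lie in $[-1,1]$. Extending the coordinate functionals linearly to $\mathbb R^J$ gives polynomials $\ell_b\in\mathscr P$ with

$$P(x)=\sum_{b\in B}P(b)\ell_b(x),\qquad |\ell_b(x)|\le1,\qquad x\in F,\ P\in\mathscr P. \tag{2.3}$$

In particular, $\max_F|P|\le J\max_B|P|$. Deleting a point outside the frame leaves the frame unchanged. To *peel* a list is to remove its frame, then the frame of what remains, and so on.

### 2.3. *The sharpened estimator*

Suppose $\|g\|_s\le R$. At level $t$, partition $\mathscr I$ into dyadic cells of side $2^{-t}$. Let $d\in[0,p]$ and $D$ be such that, for every $t$, the design occupies at most $D2^{td}$ cells. For a random design, the requirement is that at most this many cells have positive probability. The choice $d=p$, $D=1$ is always valid. Put

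$$\zeta_t=K_1R2^{-ts},\qquad e_t=8J\zeta_t,\qquad M_t=K_0e_{t-1},\qquad N_t=\lceil AM_t^{-1/\gamma}\rceil,$$

$$\kappa=d+s/\gamma,\qquad T=\lceil\kappa^{-1}\log_2n\rceil,\qquad b_t=\lceil8\kappa(T-t+1)\rceil,$$

where $A$ corresponds to $\bar M=M_1$ in $(\mathrm C_2)$.

We construct functions $P_0,\dots,P_T$, with $P_t$ a polynomial in $\mathscr P$ on each cell of level $t$. Initially $P_0=0$ and all observations are unused. Stage $t$ treats each cell of level $t$ as follows.

1. Peel $b_tN_t$ frames from the unused design points of the cell, and mark their points as used. If the points run out first, put $P_t=P_{t-1}$ on the cell and omit the remaining steps.

2. Divide these frames into $b_t$ batches of $N_t$ frames. For each batch, find its sharpened positions $z_i$ and apply the basic estimator, with $M=M_t$, to the data $(z_i,Y_i-P_{t-1}(X_i))$. Put $y_i=P_{t-1}(X_i)+\hat u_i$.

3. Choose $P_t\in\mathscr P$ so that, for more than half of the $b_tN_t$ frames, $|P_t(X_i)-y_i|\le2\zeta_t$ at every point of the frame. If this is impossible, put $P_t=P_{t-1}$ on the cell.

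Writing $[x]_c$ for $x$ truncated to $[-c,c]$, define

$$\hat g=\sum_{t=1}^T[P_t-P_{t-1}]_{2e_{t-1}}. \tag{2.4}$$

The batches and positions depend only on the design. Each response enters at most one call of the basic estimator and is used nowhere else. Sharpened responses carry their original errors, so properties such as a zero median or one-sidedness are preserved.

### 2.4. *Passes over the whole sample*

If the estimator comes with a pointwise error bound, all cells can be handled in one call. In a *pass* we choose a set $S$ of indices, positions $Z_i\in\mathscr I$, shifts $c_i$ and a bandwidth $h\in(0,1]$. The estimator receives $h$ and the indexed data $(Z_i,Y_i-c_i)$, $i\in S$, and returns fitted values $\hat u_i$.

Put $u_i=g(X_i)-c_i$. Let $L\le\infty$ be the Lipschitz constant of $Z_i\mapsto u_i$, and let $n_i$ be the number of $j\in S$ with $|Z_j-Z_i|\le h$. Condition $(\mathrm C_3)$ is the first-order bound

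$$|\hat u_i-u_i|\le Lh+n_i^{-\gamma},\qquad i\in S. \tag{2.5}$$

Here the errors are arbitrary real numbers, about which nothing is known beyond (2.5). A *procedure* is any deterministic rule that sees the data, chooses each pass in the light of earlier outputs, and finally estimates $g(X_1),\dots,g(X_n)$. Its *median error* is the $\lceil n/2\rceil$th largest of its $n$ absolute errors.

## 3. Examples

Suppose that for one $a>0$ an estimator satisfies

$$\frac1m\sum_iE\{\hat u_i-u(z_i)\}^2\le C\{M^{2p/(2a+p)}m^{-2a/(2a+p)}+m^{-1}\} \tag{3.1}$$

for all $m$, all $M$, all designs and all $\|u\|_a\le M$. This is the bound obtained by balancing a bias $Mh^a$ against an average variance $(mh^p)^{-1}$. It holds with $a=1$ for the Nadaraya–Watson estimator with uniform kernel, if the errors have zero mean and bounded variance. The right side of (3.1), divided by $M^2$, tends to zero as $mM^2\to\infty$. Since $\|u\|_a\le C\|u\|_s$ for $s\ge a$, condition $(\mathrm C_2)$ follows with $\gamma=1/2$, for every $\theta$ and every $s\ge a$.

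Next, suppose there are statistics $\tau_k$ such that

$$|\tau_k(c+\eta_1+\epsilon_1,\dots,c+\eta_k+\epsilon_k)-c|\le C\max_i|\eta_i|+V_k$$

for all real $c,\eta_1,\dots,\eta_k$. Here $V_k$ depends only on the errors and is $O_p(k^{-\gamma})$, uniformly over laws in $\mathscr F$. Cut $\mathscr I$ into a fixed number $l$ of cubes, so small that $C$ times the oscillation of $u$ on each is at most $\theta M/3$. Apply the statistic within each cube. Cubes with fewer than $\theta m/(3l)$ points contain at most $\theta m/3$ points in all. In the other cubes, $E\min(V_k,M)\le\theta M/3$ if $A$ is large enough. Hence $(\mathrm C_2)$ holds. Three cases are listed below, with the exponents that Theorem 4.1 gives for them.

| Errors | Statistic | $\gamma$ | $1/\beta$ |
|---|---|---|---|
| $E\epsilon=0$ and $E\lvert\epsilon\rvert^\alpha\le C$, with $1<\alpha\le2$ | mean | $1-1/\alpha$ | $\alpha/(\alpha-1)+p/s$ |
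| $\Pr(\epsilon>x)$ and $\Pr(\epsilon<-x)$ at most $\frac12-cx$ for $0<x\le x_0$ | median | $1/2$ | $2+p/s$ |
| $\epsilon\ge0$ and $\Pr(\epsilon\le x)\ge cx^\alpha$ for $0<x\le x_0$ | minimum | $1/\alpha$ | $\alpha+p/s$ |

The values of $\gamma$ follow, respectively, from the inequality of von Bahr and Esseen (1965), from Hoeffding's inequality, and from $\Pr(\min_i\epsilon_i>x)\le\exp(-ckx^\alpha)$. Rates of the last two kinds are familiar for regular designs; see Chaudhuri (1991) and Hall and Van Keilegom (2009). Here they are obtained for all designs.

Finally, consider $(\mathrm C_3)$. The mean, median or minimum over a window of radius $h$ has error at most $Lh$ plus the absolute value of the same statistic of the errors. For the mean, standard Normal errors and a fixed number of passes with nonrandom windows, (2.5) therefore holds with probability tending to one, with $\gamma=1/2$, after the responses are divided by a suitable multiple of $(\log n)^{1/2}$.

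## 4. Theoretical properties

**THEOREM 4.1.** *Let $s>0$, and assume $(\mathrm C_1)$ and $(\mathrm C_2)$ with $\theta=(2^{s+5}J^2K_0)^{-1}$. Define $\beta$ by $1/\beta=1/\gamma+d/s$, and let $0<q<1/\beta$ and $\|g\|_s\le R$.*

(i) *For every fixed design,*

$$\frac1n\sum_{i=1}^nE|\hat g(X_i)-g(X_i)|^q\le Cn^{-\beta q}. \tag{4.1}$$

(ii) *If the $X_i$ are independent with any common distribution $\mu$ on $\mathscr I$, then*

$$E\int|\hat g-g|^q\,d\mu\le Cn^{-\beta q}.$$

*Here $d$ and $D$ are as in Section 2.3, and $C$ depends only on $s,p,\gamma,A,R,d,D$ and $q$.*

When $\gamma=1/2$ and $d=p$ we have $1/\beta>2$. Any estimator satisfying (3.1) can therefore be sharpened to have mean integrated squared error $O(n^{-2s/(2s+p)})$, for each $s\ge a$ and uniformly in $\mu$. For Normal errors this order cannot be improved even when $\mu$ is uniform [Stone (1982)].

Say that an exponent $\beta$ is *attainable at smoothness $s$* if, for each $R$, there are $q>0$, $C$ and estimators of any kind that satisfy (4.1) for all $n$, all designs, all $\|g\|_s\le R$ and all errors obeying $(\mathrm C_1)$.

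**THEOREM 4.2.** *Suppose every law in $\mathscr F$ has a Lebesgue density.*

(i) *Let $0<\beta<s/p$ and $1/\gamma=1/\beta-p/s$. Then $\beta$ is attainable at smoothness $s$ if and only if, for each $\theta>0$, some estimator satisfies $(\mathrm C_2)$. In that case it is attained by* (2.4).

(ii) *If $0<\beta<a/p$ and $\beta$ is attainable at smoothness $a$, then for every $s>a$ the exponent $\beta'$ defined by $1/\beta'-p/s=1/\beta-p/a$ is attainable at smoothness $s$.*

Thus, within this range, finding the distribution-free rate for a class of error densities is equivalent to finding the cost of one constant-factor improvement.

The remaining results concern the model of Section 2.4.

**THEOREM 4.3.** *Let $s>1$ and $\gamma>0$, and put*

$$\beta=\frac{\gamma s}{s+\gamma p},\qquad \rho=\Big(1-\frac1s\Big)\frac{\gamma p}{1+\gamma p}.$$

*There are constants $c,C>0$, depending only on $s,p$ and $\gamma$, such that the following hold for all $k\ge1$.*

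(i) *For every design there is a $k$-pass procedure whose median error is at most $Cn^{-\beta(1-\rho^k)}$ whenever $\|g\|_s\le1$ and $(\mathrm C_3)$ holds at each pass. Its sets $S$, positions and bandwidths do not depend on the responses.*

(ii) *On the grid $\{1/l,\dots,1\}^p$, with $n=l^p$, every $k$-pass procedure has median error at least $(c/k)^{k+1}n^{-\beta(1-\rho^k)}$ for some $g$ with $\|g\|_s\le1$, some errors, and some estimator satisfying $(\mathrm C_3)$.*

It follows that the number of passes required to guarantee median error $O(n^{-\beta})$ on these grids is asymptotic to

$$\frac{\log\log n}{\log(1/\rho)},$$

and that this many suffice on every design. Indeed, (i) gives the rate once $\rho^k\log n\le1$, while by (ii) the rate forces $\rho^k\log n=O\{k\log(k+1)\}$.

**THEOREM 4.4.** *Let $p\ge2$ and $\gamma=1/2$. For infinitely many $n$ there is a design with the following property. Consider any procedure that always takes $Z_i=X_i$, with arbitrary subsets, shifts and bandwidths and any number of passes. For one of the functions $g(x)=\pm x^{(p)}$, some errors and some estimator satisfying $(\mathrm C_3)$, its median error is at least $cn^{-1/3}$ if $p=2$, and at least $cn^{-1/4}$ if $p\ge3$. The constant $c>0$ is absolute.*

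These linear functions satisfy $\|g\|_s\le1$ for every $s$. By Theorem 4.3, moving the points makes every exponent below $1/2$ available for them. Both lower bounds describe what can be deduced from (2.5) alone. A procedure with further information about the estimator or the errors may do better.

## 5. Theoretical arguments

Below, $C$ and $c$ denote positive constants whose values may change.

### 5.1. *Proof of Lemma 2.1*

We use two published results. The first is the algebraic lemma of Yomdin (1987) and Gromov (1987); complete proofs are given by Pila and Wilkie (2006) and Binyamini and Novikov (2021).

*Let $\Gamma\subset[-1,1]^N$ be a nonempty semialgebraic set of dimension at most $p$, defined by at most $b$ polynomial equations and inequalities of degree at most $b$. For each integer $j\ge1$, the set $\Gamma$ is the union of the images of at most $K=K(N,p,b,j)$ maps of class $C^j$ from $(0,1)^p$ into $\Gamma$, whose partial derivatives of order at most $j$ are all bounded by 1.*

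The number $K$ does not depend on the coefficients of the polynomials. The maps can be chosen semialgebraically in those coefficients, so the choices below can be made measurably.

The second result is the Hölder extension theorem [Stein (1970), Chapter VI], combined with a smooth cutoff. A function on the open or closed unit cube extends to $\mathbb R^p$, with support in $[-\frac12,\frac32]^p$, at the cost of a factor $C(s,p)$ in the norm $\|\cdot\|_s$.

Let $B$ be the frame of $x_1,\dots,x_m$, and let $\ell_b$ be as in (2.3). Define

$$\Gamma=\Big\{\big(y,(\ell_b(x_Q+ry))_{b\in B}\big):\ y\in\mathscr I,\ \max_{b\in B}|\ell_b(x_Q+ry)|\le1\Big\}.$$

This is a polynomial graph over a subset of $\mathbb R^p$, so its dimension is at most $p$. The number and degrees of its defining conditions are bounded in terms of $s$ and $p$. Apply the algebraic lemma with $j=\lceil s\rceil$, and write the resulting maps as

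$$\Phi_\nu=\big(\varphi_\nu,(\lambda_{\nu b})_{b\in B}\big),\qquad \nu\le K=K(s,p).$$

By (2.3), the point of the graph above $(x_i-x_Q)/r$ belongs to $\Gamma$. Choose $\nu(i)$ and $t_i\in(0,1)^p$ so that this point is $\Phi_{\nu(i)}(t_i)$. Let $H_1,\dots,H_K$ be homotheties taking $[-1,2]^p$ onto subcubes of $\mathscr I$ of side $1/K$ with disjoint interiors. Put $z_i=H_{\nu(i)}(t_i)$. None of these choices involves $g$ or $P$.

Now let $g$, $P$ and $e$ be as in the lemma, and put $w(y)=(g-G_Q)(x_Q+ry)$. By (2.1), $\|w\|_s\le K_1e$. Hence $|(G_Q-P)(b)|\le(1+K_1)e$ for $b\in B$. Define

$$u_\nu=w\circ\varphi_\nu+\sum_{b\in B}(G_Q-P)(b)\,\lambda_{\nu b}.$$

The chain rule and the derivative bounds on $\Phi_\nu$ give $\|u_\nu\|_s\le Ce$. By (2.3), applied to $G_Q-P$,

$$u_{\nu(i)}(t_i)=(g-G_Q)(x_i)+(G_Q-P)(x_i)=g(x_i)-P(x_i).$$

Extend each $u_\nu$ as above, and put $u=\sum_\nu u_\nu\circ H_\nu^{-1}$. The summands have disjoint supports. Therefore $u$ takes the required values, and $\|u\|_s\le K_0e$ with $K_0=K_0(s,p)$. ∎

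### 5.2. *Proof of Theorem 4.1*

Fix the design. Call a frame used at stage $t$ *good* if $|y_i-g(X_i)|\le\zeta_t$ at all its points. Say that a cell of level $t$ *succeeds* if step 2 is carried out there and more than half of its $b_tN_t$ frames are good.

*Success gives accuracy.* Suppose a cell $Q$ succeeds. By (2.1), $|g-G_Q|\le\zeta_t$ on $Q$. Thus $G_Q$ meets the requirement of step 3, and so the chosen $P_t$ meets it too. Two majorities of the frames must share a frame. On that frame,

$$|P_t-G_Q|\le2\zeta_t+\zeta_t+\zeta_t=4\zeta_t.$$

Every design point of $Q$ still unused after stage $t$ belonged to the list from which this frame was removed. By (2.3), at all such points,

$$|P_t-g|\le(4J+1)\zeta_t\le e_t. \tag{5.1}$$

Also $|P_0-g|\le R\le e_0$ everywhere.

*Failure is rare.* Consider a cell of level $t$ in which step 2 is carried out. Condition on all earlier stages, and suppose that its ancestors at levels $1,\dots,t-1$ succeeded. Then $P_{t-1}$ is fixed, and by (5.1) it is within $e_{t-1}$ of $g$ at every point of the current batches. Since $R2^{-ts}\le e_{t-1}$, Lemma 2.1 shows that each sharpened batch has the form $(z_i,u(z_i)+\epsilon_i)$ with $\|u\|_s\le M_t$.

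The errors in these batches are independent of the earlier stages, and each batch has between $N_t$ and $JN_t$ points. Hence (2.2) applies. As $\zeta_t\le M_t$, Markov's inequality bounds the expected number of points in a batch with $|y_i-g(X_i)|>\zeta_t$ by

$$JN_t\,\theta M_t/\zeta_t=2^{s+3}J^2K_0\theta N_t=N_t/4.$$

The proportions of frames that are not good in the $b_t$ batches are therefore independent variables in $[0,1]$ with means at most $1/4$. By Hoeffding's inequality, the conditional probability that the cell fails is at most

$$\exp(-b_t/8)\le2^{-\kappa(T-t)}. \tag{5.2}$$

*The error at an unused point.* Suppose $x=X_i$ is unused after stage $t$. Then step 2 was carried out in each of its cells at levels $1,\dots,t$. By (5.2), all these cells succeed except with probability at most $C2^{-\kappa(T-t)}$.

When they succeed, (5.1) gives $|P_j(x)-g(x)|\le e_j$ for $0\le j\le t$. The first $t$ terms of (2.4) are then not truncated at $x$, and they sum to $P_t(x)$. Consequently

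$$|\hat g(x)-g(x)|\le e_t+2\sum_{j>t}e_{j-1}\le K_2e_t, \tag{5.3}$$

where $K_2=1+2/(1-2^{-s})$. For $t=0$ this bound holds everywhere and with certainty.

*Few points are used early.* We have $N_j\le C2^{js/\gamma}$ and $2^{\kappa T}\le2^\kappa n$. The number of points used in stages $1,\dots,t$ is therefore at most

$$U_t=\sum_{j\le t}D2^{jd}Jb_jN_j\le Cn(T-t+1)2^{-\kappa(T-t)}. \tag{5.4}$$

Let $\Delta$ be the absolute error at a design point chosen uniformly at random. Combining (5.2)–(5.4),

$$\Pr(\Delta>K_2e_t)\le C(T-t+1)2^{-\kappa(T-t)},\qquad1\le t\le T. \tag{5.5}$$

Since $\Delta\le K_2e_0$,

$$E\Delta^q\le(K_2e_T)^q+\sum_{t=1}^T(K_2e_{t-1})^q\Pr(\Delta>K_2e_t)\le Ce_T^q\sum_{j\ge0}(j+1)2^{j(sq-\kappa)}.$$

The series converges because $q<1/\beta=\kappa/s$. Moreover $e_T\le Cn^{-s/\kappa}=Cn^{-\beta}$. This proves (i).

*A new point.* For (ii), let $X$ have law $\mu$ and be independent of the data. Insert it into the list $X_1,\dots,X_n$ at a uniformly random place. Perform only the peeling operations on the enlarged list, with the same $T$, $b_t$ and $N_t$. The enlarged list is a sample from $\mu$, independent of the place of insertion. Hence the probability that $X$ is removed by the end of stage $t$ is at most $U_t/(n+1)$.

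Suppose $X$ is not removed. Deleting a point outside a frame does not change the frame, so by induction all frames of stages $1,\dots,t$ coincide with those of the original list. In particular, step 2 is carried out in the cells containing $X$. Furthermore, (2.3) for the enlarged list shows that $|P(X)|\le J\max_B|P|$ for each frame $B$ of those cells and each $P\in\mathscr P$.

Conditional on the enlarged list and the place of insertion, the arguments for (5.1)–(5.3) therefore apply at $x=X$. Thus (5.5) holds for $\Delta=|\hat g(X)-g(X)|$, and (ii) follows. ∎

### 5.3. *Proof of Theorem 4.2*

Sufficiency in (i) is Theorem 4.1 with $d=p$.

For necessity, fix $\theta$, $M\le\bar M$ and a design $z_1,\dots,z_m$. Consider the decision problem whose parameter consists of a function $u$ with $\|u\|_s\le M$ and $m$ error laws in $\mathscr F$. The action space is $[-M,M]^m$, and the loss is

$$m^{-1}\sum_i\min\{|\hat u_i-u(z_i)|/M,1\}.$$

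The model is dominated, the action space is compact, and the loss is bounded and continuous in the action. Under these conditions the minimax theorem provides a randomized rule whose maximal risk equals the supremum of the Bayes risks over finitely supported priors [see Le Cam (1986) or Strasser (1985)]. It suffices to show that each such prior $\pi$ has Bayes risk at most $\theta$ when $m\ge AM^{-1/\gamma}$.

Let $l=\lfloor(\bar M/M)^{1/s}\rfloor\ge1$, and cut $\mathscr I$ into $l^p$ equal cubes. Place a scaled copy of the design in the middle third of each, and draw independent parameters from $\pi$ for the different cubes. Extend each drawn function as in Section 5.1, scale it into its cube, and add the results. This gives a regression problem with $n=ml^p$ observations and

$$\|g\|_s\le CMl^s\le C\bar M.$$

Apply an estimator satisfying (4.1) for $R=C\bar M$. By Jensen's inequality we may take $q\le1$, so that $\min(x,1)\le x^q$. Truncating the estimates to $[-M,M]$ does not increase their errors.

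By independence, the data in the other cubes cannot reduce the Bayes risk in a given cube. Averaging over cubes, the Bayes risk of $\pi$ is at most $CM^{-q}(ml^p)^{-\beta q}$. Since $l^p\ge cM^{-p/s}$, this is at most $\theta$ when $m\ge AM^{-1/\beta+p/s}$, for a constant $A$ independent of $M$, $\pi$ and the design. This proves (i).

For (ii), part (i) supplies $(\mathrm C_2)$ at smoothness $a$, for every $\theta$, with $1/\gamma=1/\beta-p/a$. Since $\|u\|_a\le C\|u\|_s$, the same holds at smoothness $s$. Now apply Theorem 4.1. ∎

### 5.4. *Proof of Theorem 4.3*

For $n^{-\beta}\le e\le1$, put

$$\delta(e)=\big(n^{-\gamma}e^{-(1-1/s)}\big)^{1/(1+\gamma p)}.$$

Since $\beta\le\gamma$ we have $\delta(e)\le1$. Since $\beta(1-\rho)=\gamma/(1+\gamma p)$, we also have

$$e^{1-1/s}\delta(e)=\{n\delta(e)^p\}^{-\gamma}=n^{-\beta(1-\rho)}e^\rho. \tag{5.6}$$

*Part* (i). After pass $t$ we shall have a set $S_t$ and values $y_i$, $i\in S_t$, that are within $a_t$ of $g(X_i)$, where $n^{-\beta}\le a_t\le1$. Start with all indices, $y_i=0$ and $a_0=1$.

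For pass $t$, write $e=a_{t-1}$. Choose $r\in[e^{1/s}/2,e^{1/s}]$ and $h\in[\delta(e)/2,\delta(e)]$, both reciprocals of integers. Partition $\mathscr I$ into cubes $Q$ of side $r$. In each occupied cube, let $P_Q\in\mathscr P$ minimize the largest value of $|P(X_i)-y_i|$ over the indices $i\in S_{t-1}$ with $X_i\in Q$. Comparison with $G_Q$ shows that $|P_Q-g|\le(2+K_1)e$ at these points.

Take $S=S_{t-1}$ and $c_i=P_Q(X_i)$. Obtain $Z_i$ by scaling the sharpened positions of Lemma 2.1 into the cube of side $r/2$ concentric with $Q$. Because $s>1$, the lemma bounds the Lipschitz constant of $Z_i\mapsto u_i$ within a cube by $Ce/r$. Positions in different cubes are at least $r/2$ apart, and $|u_i|\le Ce$. Hence $L\le Ce^{1-1/s}$.

Put $\omega_t=\frac14(k-t+1)^{-2}$ and $S_t=\{i\in S:n_i\ge\omega_tnh^p\}$. Partitioning $\mathscr I$ into cubes of side $h$ shows that at most $\omega_tn$ indices are discarded. For the rest, (2.5) and (5.6) show that the new values $y_i=c_i+\hat u_i$ have error at most

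$$K_3\,\omega_t^{-\gamma}n^{-\beta(1-\rho)}a_{t-1}^\rho,$$

for a constant $K_3\ge1$. Let $a_t$ be the smaller of this quantity and 1, resetting the $y_i$ to zero in the latter case. Then $a_t\ge n^{-\beta}$, and by iteration

$$\log a_k\le-\beta(1-\rho^k)\log n+\sum_{t=1}^k\rho^{k-t}\log(K_3\omega_t^{-\gamma}).$$

The last sum is bounded uniformly in $k$. Since $\sum_t\omega_t<1/2$, fewer than $n/2$ indices are discarded altogether. Estimating $g(X_i)$ by $y_i$ on $S_k$, and by zero elsewhere, proves (i).

*Part* (ii). We take $\epsilon_i=-g(X_i)$, so that every response is zero, and construct $g$ while answering the procedure's passes. We may assume that no pass is repeated. Put

$$E_t=n^{-\beta(1-\rho^t)},\qquad\delta_t=\delta(E_{t-1}),\qquad r_t=E_{t-1}^{1/s}.$$

By (5.6), $n\delta_t^p=E_t^{-1/\gamma}\ge1$ and $\delta_t/r_t=E_t/E_{t-1}\le1$.

Let $\eta=1/(k+1)$, $\lambda=c_0\eta/6$ and $a_t=\lambda^tE_t$, where $c_0\le1$ is a small constant. We shall choose functions $f_1,\dots,f_{k+1}$ with

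$$\|f_t\|_s\le\eta,\qquad\sup|f_t|\le\eta a_{t-1}. \tag{5.7}$$

Write $g_t=f_1+\dots+f_t$ and $g=g_{k+1}$. Whatever the later choices, $\|g\|_s\le1$ and $\sup|g-g_t|\le a_t$.

At pass $t$ the estimator answers $\hat u_i=g_t(X_i)-c_i$. Its error is at most $a_t$, so it suffices to make the right side of (2.5) at least $a_t$. There are two cases.

First, suppose that $|X_i-X_j|<\delta_t$ whenever $i,j\in S$ and $|Z_i-Z_j|\le h$. Take $f_t=0$. Then

$$n_i\le(2l\delta_t+1)^p\le3^pn\delta_t^p,$$

and so $n_i^{-\gamma}\ge3^{-p\gamma}E_t\ge a_t$ if $c_0$ is small.

Otherwise there are $i,j\in S$ and a coordinate $\nu$ with $|Z_i-Z_j|\le h$ and $|X_i^{(\nu)}-X_j^{(\nu)}|\ge\delta_t$. Take

$$f_t(x)=\pm c_0\eta a_{t-1}\tanh\{(x^{(\nu)}-X_i^{(\nu)})/r_t\}.$$

Since $a_{t-1}r_t^{-s}\le1$, this satisfies (5.7) if $c_0$ is small. As $\tanh x\ge x/2$ on $[0,1]$,

$$|f_t(X_i)-f_t(X_j)|\ge\tfrac12c_0\eta a_{t-1}E_t/E_{t-1}=3a_t.$$

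Choose the sign so that $g_t(X_i)-c_i$ and $g_t(X_j)-c_j$ differ by at least $3a_t$. Then $|u_i-u_j|\ge a_t$ for the final function $g$, and hence $Lh\ge a_t$.

Finally, let $f_{k+1}$ be one of the two constants $\pm\eta a_k$. Both choices give the same data and the same answers, and both satisfy $(\mathrm C_3)$. On inputs that the procedure does not use, the estimator may return the $u_i$ exactly. At each design point the procedure errs by at least $\eta a_k$ for one of the signs. For some sign this happens at $\lceil n/2\rceil$ or more points. Since $\eta a_k\ge(c/k)^{k+1}E_k$, part (ii) follows. ∎

### 5.5. *Proof of Theorem 4.4*

Let $l$ be even and $w=1/(2l)$. The design consists of $l^2$ columns. The points of a column share their first $p-1$ coordinates and have distinct last coordinates in $[w/2,w]$.

If $p=2$, space the columns $l^{-2}$ apart and put $l/2$ points in each, so that $n=l^3/2$. If $p\ge3$, place them on a planar grid of spacing $1/l$ and put $l^2$ points in each, so that $n=l^4$. In both cases, any window of radius less than $2w$ centred at a design point contains at most $l^2$ design points.

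Let $g_\pm(x)=\pm x^{(p)}$, and again take $\epsilon_i=-g(X_i)$. For a pass with $Z_i=X_i$, let $L_\pm$ be the Lipschitz constant of $X_i\mapsto g_\pm(X_i)-c_i$ on $S$. The estimator selects the sign with the smaller constant, taking the plus sign in a tie, and returns the corresponding values $g_\pm(X_i)-c_i$. This answer does not depend on the true sign.

We check (2.5). If the selected sign is correct, the error is zero. Otherwise the error is at most $2w$, and $L=\max(L_+,L_-)$.

If $n_i\le l^2$, then $n_i^{-1/2}\ge2w$ and (2.5) holds. If $n_i>l^2$, then $h\ge2w$ by construction of the design. Moreover, $S$ then contains two points of the same column. Between those points $g_+-g_-$ has slope 2, so $L_++L_-\ge2$ and $L\ge1$. Hence $Lh\ge2w$, and (2.5) holds again.

The procedure therefore gives the same estimates under $g_+$ and $g_-$. These functions differ by at least $w$ at every design point, so for one of them the median error is at least $w/2=1/(4l)$. Substituting $l=(2n)^{1/3}$ or $l=n^{1/4}$ completes the proof. ∎

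## REFERENCES

AGARWAL, P. K., HAR-PELED, S. and YU, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* **39** 38–58.

AWERBUCH, B. and KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

BINYAMINI, G. and NOVIKOV, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* **7** 419–430.

BÜHLMANN, P. and YU, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* **98** 324–339.

CHANG, F. and BRAUN, W. J. (2026). Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

CHAUDHURI, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.* **39** 246–269.

CHOI, E., HALL, P. and ROUSSON, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *Ann. Statist.* **28** 1339–1355.

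DI MARZIO, M. and TAYLOR, C. C. (2008). On boosting kernel regression. *J. Statist. Plann. Inference* **138** 2483–2498.

DU, S. S., WANG, Y., BALAKRISHNAN, S., RAVIKUMAR, P. and SINGH, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

DUFFY, N. and HELMBOLD, D. (2002). Boosting methods for regression. *Machine Learning* **47** 153–200.

GÄRTNER, B. and WELZL, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

GROMOV, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* **145–146** 225–240.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

HALL, P. and VAN KEILEGOM, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

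KANE, D., KARMALKAR, S. and PRICE, E. (2017). Robust polynomial regression up to the information theoretic limit. In *Proc. 58th IEEE Symposium on Foundations of Computer Science* 391–402.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

NEMIROVSKI, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

PARK, B. U., LEE, Y. K. and HA, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* **15** 599–613.

PILA, J. and WILKIE, A. J. (2006). The rational points of a definable set. *Duke Math. J.* **133** 591–616.

SCHAPIRE, R. E. (1990). The strength of weak learnability. *Machine Learning* **5** 197–227.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

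STRASSER, H. (1985). *Mathematical Theory of Statistics.* de Gruyter, Berlin.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

YOMDIN, Y. (1987). $C^k$-resolution of semialgebraic mappings. Addendum to "Volume growth and entropy." *Israel J. Math.* **57** 301–317.
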